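# Well-Posedness of the Slow Limit of Linear-Threshold Networks Is a Global Stability Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slow limit of a linear-threshold network (LTN) is formally a discontinuous hard-selector system (HSS). Whether this system has unique trajectories, and whether LTN trajectories converge to them, has been left open even under Lyapunov diagonal stability (LDS). We relate both questions to global stability, for arbitrary interaction matrices. With homogeneous dissipation, three properties are equivalent when required for all constant inputs and initial states: locally uniform convergence of the LTN flows, uniqueness of HSS solutions, and global asymptotic stability of the HSS. Our main result covers heterogeneous dissipation. The HSS is well-posed in $W^{1,1}$ for every positive diagonal dissipation and every analytic input if and only if, for unit dissipation and every constant input, its selector always reaches a unique equilibrium value in finite time. This condition is open, follows from LDS, and is strictly weaker than LDS. It implies convergence of LTN trajectories on bounded time intervals. It also gives forward uniqueness for nonlinear analytic relay systems, with any number of switching surfaces, whose gain matrix satisfies it.

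## I. Introduction

Linear-threshold networks (LTNs) are a standard model of asymmetrically coupled neural populations [3]. Retnaraj, Betteti, Davydov, Bullo, and Cortés [1] embed each LTN in a one-parameter family, the $\tau$-LTN family, and propose to study it through the two ends of that family. The slow end, $\tau\to\infty$, is a differential inclusion called the *hard-selector system* (HSS). They prove that the HSS is globally stable under *Lyapunov diagonal stability* (LDS). Their conjecture that LDS also stabilizes the LTN has since been proved in [2].

This program requires the endpoint to describe the family. However, [1] establishes only pointwise convergence of vector fields, and it notes that uniqueness of HSS trajectories is not established. The difficulty lies at points where several switching surfaces meet. A solution may leave such a point along a spiral that switches infinitely often in every initial time interval.

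This is a classical obstacle in the theory of discontinuous systems [4]. Exact uniqueness criteria are known for piecewise affine systems with one switching surface [5]. For several relays, a P-matrix condition gives uniqueness among solutions that are assumed not to spiral in this way [6], but not among all Filippov solutions [7]. Uniqueness holds when the gain matrix is symmetric positive definite, and symmetry cannot simply be dropped [8]. For the related Skorokhod problem, uniqueness holds under diagonal dominance (see [9]). Counterexamples were found by Mandelbaum in dimension two (see [10]) and by Bernard and El Kharroubi in dimension three [11]. Neither symmetry nor dominance covers strongly coupled excitatory-inhibitory networks. To our knowledge, no exact criterion was known for the HSS.

Our starting point is that the HSS reproduces itself under magnification. Near an intersection of switching surfaces, and in logarithmic time, it becomes an HSS with unit dissipation and a different input. Solutions leaving the intersection become bounded trajectories defined for all time, and global stability leaves only one of those. Heterogeneous dissipation and varying inputs break this self-similarity. We recover uniqueness by magnifying repeatedly, deciding one switching variable at each step.

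Several tools are borrowed. The logarithmic time change is the one that links fictitious play to best-response dynamics [12]. Obtaining robust finite-time convergence from scaling and compactness is familiar for fluid models [13] and homogeneous inclusions [14]. The piecewise linear Lyapunov function used under LDS is of the type in [15]. Analyticity is known to restore uniqueness in impact mechanics, where the mass matrix is symmetric [16].

**Contributions:**

1. For homogeneous dissipation, we prove that existence of the slow limit, uniqueness of HSS solutions, and global asymptotic stability of the HSS are equivalent, each being required for all constant inputs (Theorem V.1).
2. We characterize the matrices for which the HSS is well-posed in $W^{1,1}$ for all positive diagonal dissipations and all analytic inputs. The criterion is a finite-time form of global stability (Theorem VI.4). Its uniqueness conclusion extends to nonlinear analytic relay systems (Theorem VI.3) and to generic smooth inputs (Proposition VI.5).
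3. We show that the criterion is open, holds under LDS, and holds for matrices outside the closure of the LDS class. Under LDS and constant input, the slow limit is uniform over all times on the natural state space (Section VII).

Section II collects preliminaries and Section III states the problem. Section IV describes the self-similarity. Sections V and VI treat homogeneous and heterogeneous dissipation. Section VII studies the criterion, Section VIII discusses sharpness, and Section IX concludes.

## II. Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$. The maps $(z)_\pm=\max(\pm z,0)$ and $[z]_0^1=\max(0,\min(z,1))$, and inequalities between vectors, are read entrywise. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ is the $i$th unit vector. For $I,J\subseteq[n]$, we write $x_I$ and $A_{IJ}$ for subvectors and submatrices. The set of positive diagonal matrices is $\mathbb D^n_+$. We write $A\in\mathcal{LDS}$ if $A^\top\Lambda+\Lambda A\prec0$ for some certificate $\Lambda\in\mathbb D^n_+$.

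The hard selector is
$$\mathcal H(g)=\{\sigma\in[0,1]^n:\ \sigma_i=1\text{ if }g_i>0,\ \ \sigma_i=0\text{ if }g_i<0\}.$$

### B. P-matrices

A matrix $M$ is a P-matrix if its principal minors are positive. We use the following facts [17]. P-matrices form an open class that is preserved by taking principal submatrices and Schur complements. If $M$ is a P-matrix, then for every $c$ there is $\rho\ge0$ with $w=c-M\rho\le0$ and $\rho_iw_i=0$ for all $i$.

Moreover, $M$ is a P-matrix if and only if every $\xi\ne0$ has $\max_i\xi_i(M\xi)_i>0$. By compactness, there is then a constant $K$, valid also for all matrices near $M$, such that
$$\xi_i(M\xi)_i\le\xi_iw_i\ \text{ for all }i\quad\Longrightarrow\quad\|\xi\|\le K\|w\|.\tag{1}$$

### C. Discontinuous dynamical systems

Solutions are locally absolutely continuous, and relations involving derivatives or selectors hold almost everywhere (a.e.). All inclusions below are upper semicontinuous with nonempty compact convex values. Hence solutions exist and can be continued while they stay in a compact part of the domain [4, §7]. Uniqueness always means forward uniqueness. An equilibrium is *strongly* globally asymptotically stable (GAS) if stability and attractivity hold for all solutions.

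We use two elementary facts.

- **(F1)** The derivative of a Lipschitz function vanishes a.e. on its zero set.
- **(F2)** Let $g^k$ be uniformly bounded and uniformly Lipschitz on bounded intervals, and let $\sigma^k\in\mathcal H(g^k)$. Along a subsequence, $g^k\to g$ locally uniformly and $\sigma^k\to\sigma$ weak-$*$, with $\sigma\in\mathcal H(g)$.

The last inclusion holds because $\sigma_i^k$ is eventually $1$ near any time where $g_i>0$, and eventually $0$ near any time where $g_i<0$.

## III. Problem setup

Let $D\in\mathbb D^n_+$ be the dissipation matrix, $W$ the synaptic matrix, and $A=W-D$. In the slow time $s$, with $(\cdot)'=d/ds$, the family of [1] is
$$x'=-Dx+[Dx+\tau(Ax+u)]_0^1.\tag{$\tau$-LTN}$$
The original LTN is the member $\tau=1$. The formal limit as $\tau\to\infty$ is
$$x'=-Dx+\sigma,\qquad\sigma\in\mathcal H(Ax+u).\tag{HSS}$$
We call $\sigma=x'+Dx$ the *selector* of the solution.

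Both systems leave $\mathcal X=\{x:Dx\in[0,1]^n\}$ invariant and satisfy $|x_i(s)|\le\max(|x_i(0)|,1/d_i)$. For constant $u$, every equilibrium of (HSS) is an equilibrium of every member of the family. As in [2], initial states range over $\mathbb R^n$ unless stated otherwise. We also allow time-varying inputs. An input is *analytic* if it is real analytic on a neighborhood of $[0,\infty)$.

**Definition III.1** *(Strong well-posedness):* Given $A$, $D$, and $u$, (HSS) is *strongly well-posed* if it has exactly one solution from each initial state, and this solution depends continuously on the initial state in $W^{1,1}([0,T])$ for every $T>0$.

Thus nearby initial states must produce uniformly close trajectories and selectors that are close in $L^1$.

**Problem 1** *(Validity of the slow limit):* Determine the matrices $A$ for which (HSS) is well-posed, and those for which it is the limit of ($\tau$-LTN) at the level of trajectories.

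The answer involves the following stability property, which refers only to unit dissipation and constant inputs.

**Definition III.2** *(Finite-time selection):* We write $A\in\mathcal{FTS}$ if, for $D=I_n$ and every constant $u$, (HSS) has exactly one equilibrium $x^\star$ and the selector of every solution equals $x^\star$ after a finite time.

Once this happens, the solution obeys $x'=x^\star-x$. The next lemma links the two parts of Problem 1.

**Lemma III.3** *(Limit points):* Let $x^k$ be solutions of (HSS), or of ($\tau$-LTN) with $\tau=\tau_k\to\infty$. Suppose that $x^k(0)\to x_0$ and that their continuous inputs $u^k$ converge locally uniformly to $u$. Then a subsequence converges locally uniformly to a solution of (HSS) with data $(x_0,u)$. If that solution is unique, the whole sequence converges.

*Proof.* The $x^k$ are uniformly bounded and uniformly Lipschitz, and $\sigma^k=(x^k)'+Dx^k$ takes values in $[0,1]^n$. Pass to a locally uniform limit $x$ and a weak-$*$ limit $\sigma$. Near a time where $(Ax+u)_i$ is positive (negative), $\sigma_i^k$ equals $1$ (respectively $0$) for large $k$. Hence $\sigma\in\mathcal H(Ax+u)$. The argument applies to every subsequence, which gives the last claim. ∎

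## IV. The corner system: self-similarity and structure

Let $D=I_n$ and let $u$ be constant. Since $\mathcal H$ is invariant under positive scaling, $x$ solves (HSS) if and only if $y(t)=t\,x(\log t)$ solves
$$\dot y\in\mathcal H(Ay+tu).\tag{2}$$
In that case $g=Ay+tu$ solves the *corner system*
$$\dot g=A\sigma+b+e(t),\qquad\sigma\in\mathcal H(g),\tag{CS}$$
with $b=u$ and $e=0$. We call solutions with $e=0$ *unperturbed*. If $A$ is invertible, the formula
$$g(t)=(1+t)\big(Ax(\log(1+t))+u\big)\tag{3}$$
is a bijection between solutions of (HSS) and unperturbed solutions of (CS) on $[0,\infty)$, and it matches their selectors. For $r>0$, (CS) is invariant under the rescaling
$$\big(g(t),\sigma(t),e(t)\big)\mapsto\big(g(rt)/r,\ \sigma(rt),\ e(rt)\big).\tag{4}$$

An *equilibrium for* $(A,b)$ is a vector $\sigma^\star\in\mathcal H(v)$, where $v=A\sigma^\star+b$. These are the equilibria of (HSS) with $D=I_n$ and $u=b$. One always exists by Kakutani's theorem.

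**Lemma IV.1** *(Unique equilibria):* The equilibrium for $(A,b)$ is unique for every $b$ if and only if $-A$ is a P-matrix.

*Proof.* We recall the classical argument [17]. The difference $\xi$ of two equilibria satisfies $\xi_i(A\xi)_i\ge0$ for all $i$, so it vanishes if $-A$ is a P-matrix. Conversely, let $\xi\ne0$ satisfy these inequalities, with $\|\xi\|\le1$. Then $\xi_+$ and $\xi_-$ are distinct equilibria for
$$b=-(A\xi)_--A\xi_+=-(A\xi)_+-A\xi_-.\qquad∎$$

Fix an equilibrium $\sigma^\star$ and write $\xi=\sigma-\sigma^\star$. For $\Lambda=\operatorname{diag}(\lambda_i)\in\mathbb D_+^n$, define
$$E(g)=\sum_i\lambda_i\big((1-\sigma_i^\star)(g_i)_++\sigma_i^\star(g_i)_-\big).$$
We take $\Lambda=I_n$ unless a certificate is specified. The function $E$ is nonnegative, Lipschitz, and positively homogeneous. Its zero set is the convex cone $\{g:\sigma^\star\in\mathcal H(g)\}$, and $E(g)=\xi^\top\Lambda g$ whenever $\sigma\in\mathcal H(g)$.

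**Lemma IV.2** *(Properties of $E$):* Along solutions of (CS), the following hold a.e.

1. There is $\gamma>0$, depending only on $\sigma^\star$, such that $E(g)>0$ implies $\|\xi\|\ge\gamma$.
2. $\frac{d}{dt}E(g)=\xi^\top\Lambda\dot g\le\xi^\top\Lambda(A\xi+e)$.
3. If $-A$ is a P-matrix and $E(g)=0$ on an interval, then $\|\xi\|\le K\|e\|$ there.

*Proof.* For 1), take the smallest positive number among the $\sigma_i^\star$ and $1-\sigma_i^\star$.

The identity in 2) is clear in coordinates with $g_i\ne0$, and follows from (F1) in the others. The inequality holds because $\dot g=v+A\xi+e$ and $\xi_iv_i\le0$ for all $i$.

In 3), both $\sigma$ and $\sigma^\star$ lie in $\mathcal H(g)$, so $\xi_i\neq0$ forces $g_i=0$. By (F1), $\xi_i\dot g_i=0$. Hence $\xi_i(-A\xi)_i=\xi_iv_i+\xi_ie_i\le\xi_ie_i$, and (1) applies. ∎

To *flip* coordinate $i$ is to replace $(g_i,\sigma_i)$ by $(-g_i,1-\sigma_i)$. This gives another corner system, in which the $i$th row and the $i$th column of $A$ have each been multiplied by $-1$.

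**Lemma IV.3** *(Structure of $\mathcal{FTS}$):* We have $A\in\mathcal{FTS}$ if and only if $-A$ is a P-matrix and, for every $b$, every unperturbed solution of (CS) has an eventually constant selector. In that case $\sigma=\sigma^\star$ and $E(g)=0$ for large $t$. The class $\mathcal{FTS}$ is preserved by flips and by taking principal submatrices.

*Proof.* If $\sigma=\bar\sigma$ for large $t$, then $g(t)/t\to A\bar\sigma+b$. Since $\mathcal H$ has a closed graph, $\bar\sigma$ is an equilibrium. The first two claims now follow from Lemma IV.1 and (3), and invariance under flips follows from them.

Finally, an unperturbed solution for $(A_{II},b_I)$ extends to one for $A$. For $j\notin I$, take $\sigma_j=0$, $g_j(0)=-1$, and $b_j=-1-\sum_i|A_{ji}|$. ∎

## V. Homogeneous dissipation: existence of the limit and stability

**Theorem V.1** *(The slow limit exists exactly when it is globally stable):* Let $A\in\mathbb R^{n\times n}$ and $D=I_n$. The following are equivalent.

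- (i) For every constant $u$, (HSS) has a strongly GAS equilibrium on $\mathcal X$.
- (ii) For every constant $u$ and every $x(0)\in\mathbb R^n$, (HSS) has a unique solution.
- (iii) As $\tau\to\infty$, the solutions of ($\tau$-LTN) converge locally uniformly in $(s,x(0),u)\in[0,\infty)\times\mathbb R^n\times\mathbb R^n$.

*Proof.* We show that each statement is equivalent to the following property of $A$.

**(U)** For every $u$, inclusion (2) has exactly one solution with $y(0)=0$.

The solutions in (U) correspond, through $x(s)=e^{-s}y(e^s)$, to the solutions of (HSS) that stay in $\mathcal X$ for all $s\in\mathbb R$. Every equilibrium is such a solution. Property (U) passes to principal submatrices: extend $y_I$ by zero and take $u_j=-1-\sum_i|A_{ji}|$ for $j\notin I$.

*(U) implies (ii).* Consider solutions of (2) through a point $(t_0,y_0)$, and let $I=\{i:(Ay_0+t_0u)_i=0\}$. For a short time, $\sigma_{I^c}$ is a constant determined by this point. During that time $y_I(t_0+t)-y_I(t_0)$ solves (2) from zero, with matrix $A_{II}$ and input $u_I+A_{II^c}\sigma_{I^c}$. Hence
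$$\text{the solution is locally unique if }I=\emptyset\text{ or }A_{II}\text{ satisfies (U)}.\tag{5}$$
Under (U) this applies at every point, which proves (ii).

*(ii) implies (iii).* Take $\tau_k\to\infty$ and a convergent sequence of data. By Lemma III.3, the corresponding solutions of ($\tau$-LTN) and of (HSS) have the same locally uniform limit. This gives (iii).

*(iii) implies (U).* We use induction on $n$. Property (iii) passes to principal submatrices, because a population with $x_j(0)=0$ and sufficiently negative $u_j$ stays at zero for every $\tau$. We may therefore assume that all proper principal submatrices satisfy (U). For $n=1$ this assumption is empty.

Let $\varphi(s;x_0,u)$ be the limit in (iii). It is continuous, it solves (HSS) by Lemma III.3, and it fixes every equilibrium. By (5), any solution of (HSS) agrees with $\varphi$ until the first time the whole vector $Ax+u$ vanishes.

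Suppose that $A$ is singular, and let $x_0=\frac12\mathbf 1$. Choose $\eta\in\ker A$ such that $\bar x=x_0+\eta$ lies in $[0,1]^n$ and has an entry $\bar x_i=0$. For $\varepsilon>0$, let $u^\varepsilon=-Ax_0-\varepsilon\mathbf e_i$. Then $x(s)=\bar x-e^{-s}\eta$ is a solution from $x_0$ with $Ax+u^\varepsilon\equiv-\varepsilon\mathbf e_i\ne0$. So it equals $\varphi(s;x_0,u^\varepsilon)$ for every $\varepsilon>0$. But $x_0$ is an equilibrium for $\varepsilon=0$, which contradicts continuity. Hence $A$ is invertible.

Fix $u$. Through (3), $\varphi$ gives a continuous family $\psi(t;g_0)$ of unperturbed solutions of (CS). We must show that the solution from $g(0)=0$ is unique. This is clear if all such solutions vanish identically.

Otherwise, let $g$ be any nonzero solution from $0$, and let $(t_a,t_b)$ be any component of $\{g\ne0\}$. For small $\varepsilon>0$, we have $g(t_a+\varepsilon+t)=\psi(t;g(t_a+\varepsilon))$ while $t_a+\varepsilon+t<t_b$. Letting $\varepsilon\to0$ gives
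$$g(t_a+t)=\psi(t;0),\qquad0\le t<t_b-t_a.$$
The same holds for every rescaling (4) of $g$. Therefore $\psi(rt;0)=r\psi(t;0)$ whenever $rt<t_b-t_a$. It follows that $\psi(t;0)=tw$ for some $w\neq0$, and that $t_b=\infty$.

Every solution from zero thus has the form $(t-t_a)_+w$, with $t_a\in[0,\infty]$. If $t_a>0$ for one of them, then $-A^{-1}u\in[0,1]^n$. This point is an equilibrium with $Ax+u=0$, so $\psi(\cdot;0)\equiv0$, a contradiction. Hence (U) holds.

*(U) implies (i).* Let $x^\star$ be an equilibrium, let $x^k$ be solutions in $\mathcal X$, and let $s_k\to\infty$. By (F2), the shifts $x^k(s_k+\cdot)$ are precompact, and their limit points are solutions in $\mathcal X$ on all of $\mathbb R$. By (U), these limits equal $x^\star$. So $x^\star$ attracts all solutions in $\mathcal X$ uniformly. By (ii) and Lemma III.3, solutions starting near $x^\star$ stay near it on any bounded interval. Together these facts give strong GAS.

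*(i) implies (U).* Let $x:\mathbb R\to\mathcal X$ be a solution. A subsequence of the shifts $x(\cdot-k)$ converges to a solution, and that solution tends to the equilibrium $x^\star$. So $x$ comes arbitrarily close to $x^\star$ at arbitrarily negative times. Lyapunov stability forces $x\equiv x^\star$. ∎

## VI. Heterogeneous dissipation: well-posedness and finite-time selection

For general $D$ and varying $u$, the corner system describes (HSS) only up to a small perturbation $e$. We first show that, for $A\in\mathcal{FTS}$, the cone $\{E=0\}$ is reached *exactly* despite this perturbation.

**Lemma VI.1** *(Exact capture):* Let $A\in\mathcal{FTS}$ and $b\in\mathbb R^n$. There are $\varepsilon_0,T_0>0$ such that every solution of (CS) on an interval $[0,t_1)$ with $\|e\|\le\varepsilon_0$ satisfies
$$E(g(t))=0,\qquad\|\sigma(t)-\sigma^\star\|\le K\|e(t)\|$$
for $2T_0E(g(0))\le t<t_1$.

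*Proof.* We claim that, for some $\varepsilon_0$ and $T_0$, no solution with $\|e\|\le\varepsilon_0$ and $E(g(0))=1$ has $E(g)>1/2$ throughout $[0,T_0]$. Otherwise there are such solutions $g^k$ on $[0,k]$ with $\|e^k\|\le1/k$. They are uniformly Lipschitz. Pass to a subsequence along which every $g_i^k(0)$ converges in $[-\infty,\infty]$, and let $I$ be the set of indices with finite limits.

Let $j\notin I$. Since $E(g^k(0))=1$, we have $\sigma_j^\star=1$ if the limit is $+\infty$, and $\sigma_j^\star=0$ if it is $-\infty$. On each bounded interval, for large $k$, it follows that $\sigma_j^k=\sigma_j^\star$ and that coordinate $j$ contributes nothing to $E$. In particular $I\neq\emptyset$.

By (F2), a subsequence of $g_I^k$ converges to an unperturbed solution for $(A_{II},\,b_I+A_{II^c}\sigma^\star_{I^c})$. This pair has equilibrium $\sigma_I^\star$, and the limit has $E\ge1/2$ for all time. This contradicts Lemma IV.3 and proves the claim.

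By (4), if $E(g(t_0))=r>0$, then $E(g)$ reaches $r/2$ within time $T_0r$, provided the solution is defined that long. Iterating, $E(g)$ has a zero in $(t_0,t_0+2T_0r]$ whenever $t_0+2T_0r<t_1$.

Moreover, $E(g)$ cannot leave zero. If it did, there would be $t_a<t_b$ with $E(g(t_a))=0$ and $E(g)>0$ on $(t_a,t_b]$. Taking $t_0>t_a$ close to $t_a$ would produce a zero in $(t_0,t_b)$. The bound on $\sigma$ is Lemma IV.2(3). ∎

Capture leaves coordinate $i$ undecided if $\sigma_i^\star\in\{0,1\}$ and $v_i=0$. Such coordinates are governed by terms of higher order. The next lemma decides one of them.

**Lemma VI.2** *(Deciding one coordinate):* Let $A\in\mathcal{FTS}$, let $F,Z\subseteq[n]$ be disjoint with $Z\ne\emptyset$, and let $0\ne c\in\mathbb R^Z$. Put $R=A_{ZZ}-A_{ZF}A_{FF}^{-1}A_{FZ}$. Consider locally Lipschitz $g$ and measurable $\rho,e$ on an interval $[0,t_1)$ satisfying
$$\dot g=R\rho+c+e,\quad g\le0\le\rho,\quad\rho^\top g=0,\quad\|e\|\le\varepsilon_1(1+\|\rho\|).\tag{6}$$
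There are $\varepsilon_1,T_1>0$ and $i\in Z$ for which one of the following holds.

- (a) Every solution of (6) has $g_i(t)=0$ for $t\ge T_1\|g(0)\|$.
- (b) Every solution of (6) has $\rho_i(t)=0$ for a.e. $t\ge T_1\|g(0)\|$.

*Proof.* The matrix $-R$ is a P-matrix, and (F1) gives $\rho_j\dot g_j=0$ for all $j$. By (1), $\|\rho\|\le K\|c+e\|$. If $K\varepsilon_1\le1/2$, this yields $\|\rho\|\le m:=2K\|c\|+1$.

Choose $\kappa>0$ with $\kappa m\max(1,\|A_{FF}^{-1}A_{FZ}\|)\le1/4$. On $J=F\cup Z$, define
$$\hat g=(0,\ \kappa g),\qquad\hat\sigma=\big(\tfrac12\mathbf 1-\kappa A_{FF}^{-1}A_{FZ}\rho,\ \kappa\rho\big).$$
Then $\hat\sigma\in\mathcal H(\hat g)$, and
$$\dot{\hat g}=A_{JJ}\hat\sigma+b+(0,\kappa e),\qquad b=(0,\kappa c)-\tfrac12A_{JF}\mathbf 1.$$

Let $\rho^\star\ge0$ satisfy $w=R\rho^\star+c\le0$ and $w^\top\rho^\star=0$. Then $(tw,\rho^\star)$ solves (6) with $e=0$. The vector $\hat\sigma$ built from $\rho^\star$ is therefore the equilibrium $\sigma^\star$ for $(A_{JJ},b)$.

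For small $\varepsilon_1$, Lemma VI.1 applies to $A_{JJ}$. It gives $T_1$ such that $\sigma^\star\in\mathcal H(\hat g(t))$ and $\rho-\rho^\star=O(\varepsilon_1)$ for $t\ge T_1\|g(0)\|$, uniformly over solutions.

Since $c\ne0$, some $i$ has $\rho_i^\star>0$ or $w_i<0$. In the first case $0<\sigma_i^\star<1$, which gives (a). In the second case $\dot g_i=w_i+O(\varepsilon_1)<0$ for small $\varepsilon_1$, and $\rho_i\dot g_i=0$ gives (b). ∎

We can now prove uniqueness. The argument does not need linearity, so we give it for the relay system
$$\dot z=f(z)+B(z)\sigma,\qquad\sigma\in\mathcal H(q(z)),\tag{7}$$
where $z\in\mathbb R^N$ and $q(z)\in\mathbb R^n$. Its *gain matrix* is $A(z)=\partial q(z)B(z)$, where $\partial q$ is the Jacobian.

**Theorem VI.3** *(Uniqueness for analytic relay systems):* Let $f,B,q$ be real analytic near $z_0$, and suppose that $A(z_0)\in\mathcal{FTS}$. Then, for some $\theta>0$, (7) has exactly one solution on $[0,\theta]$ with $z(0)=z_0$. This solution and its selector are analytic on $[0,\theta]$. If the hypotheses hold at every point of the domain, solutions are unique for as long as they exist.

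*Proof.* All solutions from $z_0$ exist and are uniformly Lipschitz on a common interval $[0,\theta]$, which we shrink finitely many times. All constants below are independent of the solution.

*Step 1: one-sided form.* If $q_i(z_0)\ne0$, then $\sigma_i$ is constant and can be absorbed into $f$. If no coordinate remains, (7) is an analytic differential equation. Otherwise, by Lemma IV.3, we may assume $q(z_0)=0$.

The function $g=q(z)$ satisfies
$$\dot g=A(z)\sigma+a(z),\qquad a=\partial q\,f.$$
This is (CS) for $(A(z_0),a(z_0))$, with $g(0)=0$ and $e=O(t)$. By Lemma VI.1, every solution has $\sigma^\star\in\mathcal H(g(t))$ on $[0,\theta]$. Flip the coordinates with $\sigma_i^\star=1$. Every solution then satisfies
$$g\le0\le\sigma,\qquad\sigma_ig_i=0,\qquad\sigma_i\dot g_i=0\quad\text{for all }i,\tag{8}$$
where the last identity uses (F1).

*Step 2: elimination.* Call a partition $[n]=F\cup L\cup Z$ *valid* if, for some $\theta>0$, every solution has $g_F=0$ and $\sigma_L=0$ on $[0,\theta]$. The partition with $Z=[n]$ is valid. Choose a valid partition with $|Z|$ minimal. Since $\dot g_F=0$,
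$$\sigma_F=-A_{FF}(z)^{-1}\big(a_F(z)+A_{FZ}(z)\sigma_Z\big).\tag{9}$$
Substitution gives
$$\dot z=\tilde f(z)+\tilde B(z)\sigma_Z,\qquad\dot g_Z=R(z)\sigma_Z+\tilde a(z).$$
Here all coefficients are analytic, $\tilde a=\partial q_Z\tilde f$, and $R(z)$ is the Schur complement of Lemma VI.2 formed from $A(z)$. By (8) and (1),
$$\|\sigma_Z\|\le K\|\tilde a(z)\|.\tag{10}$$

Let $\bar z$ be the analytic solution of $\dot{\bar z}=\tilde f(\bar z)$ with $\bar z(0)=z_0$, and put $\alpha(t)=\tilde a(\bar z(t))$. By (10), $\|\sigma_Z\|\le C\|\alpha\|+C\|z-\bar z\|$. Grönwall's inequality then gives
$$\|z(t)-\bar z(t)\|\le C\int_0^t\|\alpha\|.\tag{11}$$
If $Z=\emptyset$ or $\alpha\equiv0$, every solution equals $\bar z$. Its selector is analytic by (9) and (10), and the proof is complete.

*Step 3: magnification.* Otherwise, analyticity gives $\alpha(t)=t^kc+O(t^{k+1})$ with $k\ge0$ and $c\ne0$. By (11) and (10),
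$$\tilde a(z(t))=t^kc+O(t^{k+1}),\qquad\sigma_Z(t)=O(t^k).$$
Introduce the time $r=t^{k+1}/(k+1)$ and the bounded function $\rho=\sigma_Z/t^k$. Then $g_Z$ is Lipschitz in $r$, vanishes at $r=0$, and satisfies
$$\frac{dg_Z}{dr}=R(z_0)\rho+c+O(t).$$
For small $\theta$, this equation and (8) give (6). By Lemma VI.2, there is $i\in Z$ such that either all solutions have $g_i=0$ or all solutions have $\sigma_i=0$. Moving $i$ to $F$ or to $L$ gives a valid partition with smaller $Z$, a contradiction. ∎

In particular, each $q_i(z(t))$ has constant sign or vanishes identically on some interval $(0,\theta')$. Solutions therefore cannot spiral out of an intersection of switching surfaces. We now state the main result.

**Theorem VI.4** *(Exact criterion for strong well-posedness):* For $A\in\mathbb R^{n\times n}$, the following are equivalent.

- (i) $A\in\mathcal{FTS}$.
- (ii) (HSS) is strongly well-posed for every $D\in\mathbb D_+^n$ and every analytic input.
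- (iii) (HSS) is strongly well-posed for $D=I_n$ and every constant input.

Suppose these hold, and fix $D\in\mathbb D^n_+$ and an analytic input. Then every solution of (HSS) is analytic on a right neighborhood of every time. Moreover, the solutions of ($\tau$-LTN) converge to those of (HSS) as $\tau\to\infty$, uniformly on bounded sets of times and initial states.

*Proof.* *(i) implies (ii).* With $z=(x,s)$ and $q=Ax+u(s)$, (HSS) has the form (7) with gain matrix $A$. Theorem VI.3 gives uniqueness and right analyticity. Lemma III.3 gives the convergence of ($\tau$-LTN), as in Theorem V.1.

Let $x^k,x$ be solutions with $x^k(0)\to x(0)$. By Lemma III.3, $x^k\to x$ locally uniformly. By dominated convergence, it remains to prove that their selectors satisfy $\sigma^k\to\sigma$ a.e.

Fix $\eta>0$ and $s_0\ge0$. Put $g=Ax+u$, $g^k=Ax^k+u$, and $I=\{i:g_i(s_0)=0\}$. For small $\theta$ and large $k$, the vectors $\sigma^k_{I^c}$ and $\sigma_{I^c}$ equal the same constant $\ell$ on $[s_0,s_0+\theta]$. On that interval $g_I^k$ solves (CS) with matrix $A_{II}$ and
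$$b=A_{II^c}\ell+\big(u'(s_0)-ADx(s_0)\big)_I,$$
$$e^k(s)=\big(u'(s)-u'(s_0)-AD(x^k(s)-x(s_0))\big)_I.$$
The same is true of $g_I$, with $x$ in place of $x^k$.

Choose $\theta=\theta(s_0)$ so that these perturbations have norm at most $\min(\varepsilon_0,\eta/K)$ for large $k$. Since $g_I^k(s_0)\to0$, the capture times in Lemma VI.1 tend to zero. After capture, $\sigma_I^k$ and $\sigma_I$ are both within $\eta$ of the same equilibrium. Thus
$$\limsup_{k\to\infty}\|\sigma^k(s)-\sigma(s)\|\le2\eta\quad\text{for a.e. }s\in(s_0,s_0+\theta(s_0)).$$

As $s_0$ varies, these intervals cover all but countably many points of $[0,\infty)$, because the intervals attached to uncovered points are pairwise disjoint. Countably many of the intervals have the same union. So the bound holds a.e. on $[0,\infty)$. Since $\eta$ is arbitrary, (ii) follows.

*(ii) implies (iii).* This is a special case.

*(iii) implies (i).* By Theorem V.1 and Lemma IV.1, $-A$ is a P-matrix, so (3) is available. Let $(g,\sigma)$ be an unperturbed solution of (CS). Its rescalings (4) start at $g(0)/r$, which tends to $0$ as $r\to\infty$. The unique solution from $0$ is $tv$, with selector $\sigma^\star$. Strong well-posedness and (3) give
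$$\int_0^1\|\sigma(rt)-\sigma^\star\|\,dt\to0.$$
By Lemma IV.2(1), $E(g(t_0))=0$ for some $t_0$. The convex cone $\{E=0\}$ contains $v$, so $g(t_0)+(t-t_0)v$ is a solution for $t\ge t_0$ with selector $\sigma^\star$. By uniqueness, $\sigma=\sigma^\star$ after $t_0$. Lemma IV.3 gives (i). ∎

For uniqueness, analyticity of the input can be replaced by genericity.

**Proposition VI.5** *(Generic smooth inputs):* Let $A\in\mathcal{FTS}$, $D\in\mathbb D_+^n$, and $T>0$. For an open dense set of inputs in $C^\infty([0,T];\mathbb R^n)$, (HSS) has a unique solution on $[0,T]$ from every initial state.

*Proof.* The uniqueness argument of Theorem VI.3 works for smooth data unless $Z\ne\emptyset$ and $\alpha$ vanishes to infinite order at the initial time.

For (HSS), the reference trajectory $\bar x$ in that argument has $(A\bar x'+u')_F=0$, and $\bar x_j'$ is a multiple of $e^{-d_js}$ for $j\notin F$. For $i\in Z$, the function $\pm\alpha_i=(A\bar x'+u')_i$ therefore equals $u_i'-A_{iF}A_{FF}^{-1}u_F'$ plus a combination of these exponentials. A zero of $\alpha_i$ of infinite order is then a multiple zero of
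$$w_{F,i}=\prod_{j=1}^n\Big(\frac d{ds}+d_j\Big)\big(u_i'-A_{iF}A_{FF}^{-1}u_F'\big),$$
which does not depend on the initial state.

For each pair $(F,i)$ with $i\notin F$, the inputs for which $w_{F,i}$ has only simple zeros form an open set. This set is dense by Sard's theorem, since adding $\varepsilon s$ to $u_i$ adds $\varepsilon\prod_jd_j$ to $w_{F,i}$. Take the intersection over the finitely many pairs. ∎

## VII. Networks with finite-time selection

**Theorem VII.1** *(The slow limit under LDS):* We have $\mathcal{LDS}\subseteq\mathcal{FTS}$. Moreover, let $A\in\mathcal{LDS}$, let $D\in\mathbb D_+^n$, and let $u$ be constant. Then the solutions $x_\tau$ of ($\tau$-LTN) and $x_\infty$ of (HSS) from $x_0$ satisfy
$$\lim_{\tau\to\infty}\ \sup_{x_0\in\mathcal X}\ \sup_{s\ge0}\|x_\tau(s)-x_\infty(s)\|=0.$$

*Proof.* Let $\Lambda$ be a certificate, so that $\xi^\top\Lambda A\xi\le-\mu\|\xi\|^2$ for some $\mu>0$. In particular $-A$ is a P-matrix. Along an unperturbed solution of (CS), Lemma IV.2 gives $\dot E\le-\mu\|\xi\|^2$, which is at most $-\mu\gamma^2$ while $E>0$. So $E$ vanishes after a finite time, and then $\xi=0$. Hence $A\in\mathcal{FTS}$.

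By [1, Proposition VI.5 and Theorem VI.6], there is a Lipschitz function $V_\infty\ge0$ on $\mathcal X$ that vanishes only at the equilibrium $x^\star$ and satisfies
$$V_\infty(x_\infty(s))\le e^{-d_{\min}s}V_\infty(x_0),\qquad d_{\min}=\min_id_i.$$
Let $\varepsilon_\tau$ be the supremum of $\|x_\tau(s)-x_\infty(s)\|$ over $x_0\in\mathcal X$ and $s\in[0,1]$. By Theorem VI.4, $\varepsilon_\tau\to0$. Restarting the comparison at integer times gives
$$V_\infty(x_\tau(s))\le e^{-d_{\min}s}\max_{\mathcal X}V_\infty+C\varepsilon_\tau$$
for all $s\ge0$, with $C$ independent of $\tau$, $s$, and $x_0$. Given any neighborhood of $x^\star$, there is thus $s_1$ such that both trajectories lie in it for $s\ge s_1$ and large $\tau$. On $[0,s_1]$, Theorem VI.4 applies. ∎

The elimination argument also shows that the criterion survives small changes of the weights.

**Proposition VII.2** *(Openness):* The class $\mathcal{FTS}$ is open in $\mathbb R^{n\times n}$.

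*Proof.* Suppose that $A^k\to A\in\mathcal{FTS}$ with $A^k\notin\mathcal{FTS}$. For large $k$, $-A^k$ is a P-matrix. By Lemma IV.3, there are unperturbed solutions $(g^k,\sigma^k)$ for some $(A^k,b^k)$ whose selectors are not eventually constant. We freely pass to subsequences and discard initial time intervals.

If $b_i^k\to\pm\infty$, then $\sigma_i^k$ is eventually constant for large $k$, and coordinate $i$ can be removed. At least one coordinate remains, so we may assume $b^k\to b$. Apply Lemma VI.1 to $(A,b)$ with $e=(A^k-A)\sigma^k+b^k-b$. After flips, (8) holds for large $k$.

Choose a partition $F\cup L\cup Z$, with $|Z|$ minimal, such that $g_F^k=0$ and $\sigma_L^k=0$ hold eventually in time along some subsequence. Eliminating $\sigma_F^k$ gives
$$\dot g_Z^k=R^k\sigma_Z^k+c^k,$$
with $R^k\to R$ and $c^k$ constant in time. If $Z=\emptyset$ or $c^k=0$, then (9) and (10) make $\sigma^k$ constant, which is excluded.

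We may therefore assume $c^k/\|c^k\|\to c\neq0$. For large $k$, the pair $(g_Z^k,\sigma_Z^k)/\|c^k\|$ solves (6). Lemma VI.2 now contradicts the minimality of $Z$. ∎

**Proposition VII.3** *(Diagonal stability is not necessary):* Let
$$A_0=\begin{bmatrix}-1&-2&0\\0&-1&2\\-2&-4&-1\end{bmatrix}.$$
For all small $\varepsilon>0$, the matrix $A_0+\varepsilon I_3$ belongs to $\mathcal{FTS}$ but not to the closure of $\mathcal{LDS}$.

The proof is in Appendix A. The synaptic matrix $A_0+I_3$ obeys Dale's law, with two inhibitory populations and one excitatory population.

## VIII. Discussion

Let $\mathcal G$ be the class of matrices satisfying the conditions of Theorem V.1. We have proved
$$\mathcal{LDS}\subseteq\mathcal{FTS}\subseteq\mathcal G\subseteq\{A:-A\text{ is a P-matrix}\}.$$
For $n\le2$ the two outer classes coincide [18], so LDS is the exact criterion in both Theorem V.1 and Theorem VI.4. For $n=3$ all three inclusions are strict. Proposition VII.3 shows this for the first. For the other two, consider the inhibitory ring
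$$(A\sigma)_i=-\sigma_i-\beta\sigma_{i-1},\qquad i\in\mathbb Z/3\mathbb Z,\quad\beta>0.$$
Here $-A$ is always a P-matrix, and $A+A^\top\prec0$ for $\beta<2$.

For $\beta\ge2$ and $b=\mathbf 1$, we use a spiral of the kind found in [11]. The selector $\mathbf e_1$ carries $g=(0,0,-r)$ to $(0,-(\beta-1)r,0)$ in time $r$, and this step can be repeated cyclically.

- For $\beta=2$, the resulting solution is periodic, so $A\notin\mathcal{FTS}$. However, $A+A^\top\preceq0$. By Lemma IV.2, every unperturbed solution from zero, for any $b$, has $E\equiv0$ and selector $\sigma^\star$. So (U) holds and $A\in\mathcal G$.
- For $\beta>2$, the solution extends backward to $g=0$ in finite time. With $D=I_3$ and $u=\mathbf 1$, (HSS) therefore has a nonconstant solution starting at its equilibrium, and $A\notin\mathcal G$.

Some restriction on smooth inputs is necessary for uniqueness, even under LDS. Appendix B adapts Mandelbaum's construction [10] to give two solutions for an excitatory-inhibitory pair with a $C^\infty$ input.

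Our equivalences concern all inputs at once and initial states in $\mathbb R^n$. They are not asserted input by input. We have not decided whether uniqueness alone holds for $A\in\mathcal G\setminus\mathcal{FTS}$ and nonscalar $D$. We also do not claim that strong well-posedness for a single nonscalar $D$ implies $A\in\mathcal{FTS}$.

## IX. Conclusions

The local well-posedness of the hard-selector system is governed by its global dynamics at unit dissipation. For homogeneous dissipation, the $\tau$-LTN flows have a locally uniform slow limit for all constant inputs exactly when the HSS is globally stable for all constant inputs. A finite-time form of this stability characterizes strong well-posedness for all positive diagonal dissipations and analytic inputs. LDS is sufficient but not necessary. Convergence rates in $\tau$, and checkable sufficient conditions for finite-time selection beyond LDS, are natural next questions.

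## Appendix A. Proof of Proposition VII.3

For $z=(-1,1,0)$, $(-1,0,1)$, and $(-2,1,1)$, the quantity $z^\top\Lambda A_0z$ equals $\lambda_1-\lambda_2$, $\lambda_3-\lambda_1$, and $\lambda_2-\lambda_3$, respectively. These sum to zero. For $A_0+\varepsilon I_3$, the sum is therefore positive for every nonzero diagonal $\Lambda\succeq0$. A matrix $A$ in the closure of $\mathcal{LDS}$ has $A^\top\Lambda+\Lambda A\preceq0$ for some such $\Lambda$, obtained as a limit of normalized certificates. So $A_0+\varepsilon I_3$ is not in that closure.

By Proposition VII.2, it remains to show that $A_0\in\mathcal{FTS}$. All principal minors of $-A_0$ equal $1$ or $9$, and $\xi^\top A_0\xi=-(\mathbf 1^\top\xi)^2$. Along an unperturbed solution of (CS), we thus have $\dot E\le-(\mathbf 1^\top\xi)^2$. If $E$ reaches zero, it stays there, and Lemma IV.2(3) gives $\sigma=\sigma^\star$. Suppose instead that $E>0$ for all time, so that $\|\xi\|\ge\gamma$ a.e.

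*Case 1: $\sigma_i^\star\in\{0,1\}$ for some $i$.* Since $E$ is bounded, every limit of the rescalings (4) as $r\to\infty$ has $E\equiv0$, and hence selector $\sigma^\star$. By (F2), $\int_0^t\xi=o(t)$. The entry $\xi_i$ does not change sign, so $\int_0^t|\xi_i|=o(t)$.

Let $I=[3]\setminus\{i\}$. The coordinates in $I$ solve a corner system with equilibrium $\sigma_I^\star$ and perturbation $(A_0)_{Ii}\xi_i$. Its matrix is the negative of a $2\times2$ P-matrix, so it is LDS [18]. Integrating Lemma IV.2(2) with a certificate gives
$$\int_0^t\|\xi_I\|^2\le C+C\int_0^t|\xi_i|=o(t).$$
This contradicts $\|\xi\|\ge\gamma$.

*Case 2: $\sigma^\star\in(0,1)^3$.* Now $v=0$, and $E(g)$ is comparable to $\|g\|$. Write $E(t)$ for $E(g(t))$. For each $k\ge2$ there is $t_k$ with
$$E\big(t_k+kE(t_k)\big)\ge(1-1/k)E(t_k).$$
Otherwise, iterating the reverse inequality would bring $E$ to zero in finite time. By (F2), a subsequence of $g(t_k+E(t_k)t)/E(t_k)$ converges to a bounded unperturbed solution with $E\equiv1$. We again call it $g$. It has $\mathbf 1^\top\xi=0$ a.e.

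Put $p=g_2-g_1$ and $q=g_3-g_1$. Substituting $\xi_1=-\xi_2-\xi_3$ into $\dot g=A_0\xi$ gives
$$\dot p=\xi_3,\qquad\dot q=-\xi_2,\qquad\dot g_1=\xi_3-\xi_2.$$
Hence $g_1=p+q+c$ for a constant $c$, and $q\dot p-p\dot q=\xi^\top g=1$.

The curve $(p,q)$ is bounded and Lipschitz, so the last identity keeps it away from the origin and makes it rotate with angular speed bounded below. If $c\ge0$, all entries of $g$ are positive while $p,q>0$. If $c\le0$, all are negative while $p,q<0$. In either case $\mathbf 1^\top\xi\ne0$ on an interval, a contradiction. ∎

## Appendix B. Nonuniqueness for a smooth input under LDS

Let $D=I_2$ and $A=\begin{bmatrix}-1&-a\\a&-1\end{bmatrix}$ with $a>1$, so that $A+A^\top=-2I_2$. Consider the polygonal spiral with vertices
$$p_k=a^k\big(\cos(k\pi/2),\ \sin(k\pi/2)\big),\qquad k\le0.$$
Let $\Delta(t)$ start at the origin, follow this spiral outward, and stop at $p_0$. It traverses the edge ending at $p_k$ in time $1/(1+k^2)$, using a fixed smooth increasing profile whose derivatives all vanish at both ends.

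On that edge the $m$th derivative of $\Delta$ is $O(a^k(1+k^2)^m)$, which tends to zero as $k\to-\infty$. So $\Delta$ is $C^\infty$ on $[0,\infty)$. Put $\eta=A^{-1}\Delta$. The entries of $\Delta$ and $\dot\eta$ do not change sign within an edge, so their positive and negative parts are also $C^\infty$.

An edge from $(r,0)$ to $(0,ar)$ has direction $A\mathbf e_1$, and $\Delta_1\ge0$ along it. Since $A$ commutes with quarter turns, $\dot\eta_i\Delta_i\ge0$ on every edge, for $i=1,2$. Multiply $\Delta$ by a small constant so that $\|\dot\eta\|\le1$, and define
$$\sigma^\pm=(\dot\eta)_\pm,\qquad g^\pm=-(\Delta)_\mp,\qquad y^\pm(t)=\int_0^t\sigma^\pm.$$
Then $\sigma^\pm\in\mathcal H(g^\pm)$. Also $g^+-g^-=\Delta=A(y^+-y^-)$, so the smooth function $w=g^\pm-Ay^\pm$ is the same for both signs. The functions $x^\pm(s)=e^{-s}y^\pm(e^s-1)$ are therefore distinct solutions of (HSS) from $x(0)=0$, with the same $C^\infty$ input $u(s)=e^{-s}w(e^s-1)$.
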